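# Fused Lasso Coefficient Clustering with Many Small Studies – Oracle Risk without Separation and the Number of Fitted Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLARCC method of Tang and Song integrates $K$ regression studies by sorting the study-specific estimates of each coefficient and fusing neighbors with an adaptive lasso penalty. Its theory fixes $K$ and needs the sorting to be correct, whereas its intended use is with many small studies, where the sorting is often wrong. We show that the method has an optimality property in that regime. With tuning parameter $\log K$, it satisfies an oracle inequality with leading constant one against monotone coefficient-wise rules. The inequality needs neither clusters nor separation, allows correlated and unbalanced designs, and is uniform in the number of covariates. It covers linear models with bounded study sizes and, after a vanishing tie-breaking perturbation, generalized linear models whose study sizes grow arbitrarily slowly. For one covariate and equally informative studies, we also find the limit of the whole solution path and the exact growth of the number of fitted clusters. If there are two true clusters, the asymptotically Bayes-optimal fit has $(1+o_P(1))\sqrt{\pi\log K}$ clusters, whatever their fixed distance and proportions. Tuning by the extended BIC asymptotically forfeits the entire benefit of pooling.

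**Keywords:** Fused lasso, Data integration, Oracle inequality, Maximal spacings, Extended BIC

## 1. Introduction

When many related studies are analyzed together, a common coefficient may be badly biased and separate coefficients may be too noisy. Tang and Song (2016), building on Ke et al. (2015) and Wang et al. (2016), proposed a compromise called FLARCC. For each covariate it ranks the studies by their initial estimates. It then penalizes the difference between neighboring coefficients, weighted by the reciprocal of their estimated difference. The method was motivated by large collections of small data sets. Its justification, however, rests on consistent ranking with a fixed number $K$ of studies, and growing $K$ was left open.

Later theory for fusion penalties does not settle this case. Stokell et al. (2021) and Behdin et al. (2026) recover clusters with nonconvex penalties when distinct coefficients are at least of order $\sqrt{\log K}$ standard errors apart. Exact recovery needs such separation, and many small studies do not supply it. Li and Li (2026) obtain minimax rates for all-pairs fusion in terms of the number of coefficients that differ from the most common value. For clusters of comparable sizes, their bound has the same order as the error without pooling. Radchenko and Mukherjee (2017) find the limiting tree of the unweighted all-pairs penalty, which we show behaves differently from FLARCC.

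A second line of work estimates the distribution of the coefficients. This empirical Bayes approach (Robbins, 1956) has fast rates for normal means (Jiang and Zhang, 2009). It extends to random coefficient vectors of fixed dimension (Soloff et al., 2021; Song et al., 2026) and to approximately normal estimates (Chen et al., 2026). The closest work to ours is Barbehenn and Zhao (2022). For normal means with equal variances, they write the degrees of freedom of a monotone rule (Stein, 1981) as a density-weighted total variation. They estimate the density by a kernel and minimize the resulting risk estimate.

In this paper, we show that FLARCC carries out such a minimization implicitly, in general regression problems. Its weights are very noisy, but the optimizer places jumps only at the widest gaps between initial estimates. These gaps have length about $\log K$ divided by the local density of estimates. At tuning parameter $\log K$, the price of a jump therefore equals its degrees of freedom. This leads to three results.

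1. FLARCC competes, with leading constant one, with the best monotone coefficient-wise rule chosen with knowledge of the true coefficients (Theorem 3). To our knowledge, this is the first sharp risk guarantee for coefficient fusion under dense, unseparated heterogeneity.
2. For one covariate, the solution path converges to an explicit family of rules. The family passes through the posterior mean exactly at $\log K$ (Theorem 6).
3. At that point the number of fitted clusters grows like $\sqrt{\log K}$, with an explicit constant (Theorem 7).

Section 2 describes the estimator, and Section 3 gives the oracle inequality. Section 4 treats the solution path, the number of clusters and model selection. Section 5 concludes. Proofs are in the appendices.

## 2. Method of Parameter Fusion

This section fixes notation and gives a geometric description of the solution.

### 2.1 Notations and Method

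Covariates are indexed by $j\le p$ and independent studies by $k\le K$. We write $L=\log K$. Study $k$ has $n_k$ subjects and a fixed design $X_k$. It follows a canonical generalized linear model (GLM) with known dispersion and true coefficient $\beta_k=(\beta_{j,k})_{j\le p}$. The parameter set is a product $\Theta=\prod_j\Theta_j$ of closed intervals, possibly $\mathbb R^p$. The negative log-likelihood satisfies

$$\ell_k(b)-\ell_k(\beta_k)=\mathrm{KL}_k(b)-\xi_k^\top(b-\beta_k),\tag{1}$$

where $\mathrm{KL}_k(b)$ is the Kullback–Leibler divergence from the true model and $\xi_k$ is the mean-zero score.

Let $z_k$ be an initial estimate computed from study $k$. For covariate $j$, the subscript $(i)$ denotes the study with the $i$th smallest $z_{j,k}$. The estimator is

$$\hat\beta=\operatorname*{argmin}_{b\in\Theta^K}\ \sum_{k}\ell_k(b_k)+\lambda\sum_jP_j(b_{j,\bullet}),\qquad 
P_j(b_{j,\bullet})=\sum_{i=1}^{K-1}\frac{|b_{j,(i+1)}-b_{j,(i)}|}{z_{j,(i+1)}-z_{j,(i)}}.\tag{2}$$

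This is FLARCC with its default weight exponent $r=1$, with $s=\alpha=0$, and with all covariates treated as heterogeneous. We use the ordinary likelihood. For equal study sizes, (2) is exactly the criterion of Tang and Song (2016), and $\lambda$ is their $\lambda_N$.

The estimator is equivariant under shifting and rescaling each coefficient. We therefore center the coefficients and measure them in units of a typical single-study standard error. The risk per coefficient is

$$\mathcal R(b)=\frac1{pK}\sum_kE\,\mathrm{KL}_k(b_k).$$

In the normal linear model, $\mathrm{KL}_k(b)=\|X_k(b-\beta_k)\|^2/(2\sigma^2)$, and separate least squares has risk $1/2$.

### 2.2 Geometry of the Solution

The following is a version of the taut string representation (Mammen and van de Geer, 1997).

**Lemma 1** *Let $p=1$, $\Theta=\mathbb R$ and $\ell_k(b)=(b-z_k)^2/2$. Put $D_i=z_{(i+1)}-z_{(i)}$, $S_0=0$, $S_K=\sum_kz_k$, and*
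$$S_i=\sum_{l\le i}z_{(l)}+\lambda/D_i,\qquad 0<i<K.$$
*Then $\hat\beta_{(i)}$ is the slope on $[i-1,i]$ of the greatest convex minorant of the points $(i,S_i)$.*

We call $i$ a *vertex* if the slope strictly increases there. The number of fitted clusters, written $\mathrm{df}(\hat\beta)$, is one plus the number of vertices.

## 3. Large-sample Properties

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. We use two conditions, with $\kappa,B\ge1$ and $\eta\ge0$.

**(C1)** All $|\beta_{j,k}|\le B$, and $\kappa^{-1}I\preceq\nabla^2\mathrm{KL}_k\preceq\kappa I$ on $\Theta$.

**(C2)** $E\xi_{j,k}^4\le\kappa$ and $E(z_{j,k}-\beta_{j,k})^4\le\kappa$. Each $z_{j,k}$ has a density $f_{j,k}$, and for some $\sigma_{j,k}^2\in[\kappa^{-1},\kappa]$ and all $x$,

$$\big|f_{j,k}(x)-\varphi_{\sigma_{j,k}}(x-\beta_{j,k})\big|+\big|E[\xi_{j,k}\mathbf 1\{z_{j,k}>x\}]-\varphi_{\sigma_{j,k}}(x-\beta_{j,k})\big|\le\frac{\eta}{1+(x-\beta_{j,k})^2}.$$

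**Lemma 2** *(i) In the normal linear model, take $\Theta=\mathbb R^p$ and least squares initial estimates. Then (C1) implies (C2) with $\eta=0$, after enlarging $\kappa$.*

*(ii) Consider a canonical GLM whose cumulant function is finite and strictly convex on $\mathbb R$, such as logistic or Poisson regression. Let $p$ be fixed. Uniformly in $k$, let $n_k\asymp n$, let the covariates be bounded, and let $n^{-1}X_k^\top X_k$ have eigenvalues bounded away from zero. Let the coefficients lie in a fixed compact box, a fixed distance from its boundary. Multiply all coefficients by $\sqrt n$. Let $z_k$ be the maximum likelihood estimate over the box plus independent $\mathcal N(0,n^{-1/6}I)$ noise. Then (C1) and (C2) hold with $\kappa=O(1)$, $B=O(\sqrt n)$ and $\eta=O(n^{-1/12})$.*

The added noise in (ii) is negligible relative to a standard error. It removes ties, at which the weights in (2) are undefined.

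A *monotone rule* $g=(g_1,\dots,g_p)$ consists of nondecreasing functions $g_j:\mathbb R\to\Theta_j$, and estimates $\beta_{j,k}$ by $g_j(z_{j,k})$. Let $\mathcal G_M$ be the set of monotone rules with

$$\frac1{pK}\sum_{j,k}E\{g_j(z_{j,k})-\beta_{j,k}\}^4\le M.$$

The rules may depend on all the true coefficients and need not be continuous. Subject to this moment bound, they include separate estimation, common values, linear shrinkage, thresholding, and clustering with ideally chosen cut points and centers.

**Theorem 3** *Assume (C1) and (C2), and put*
$$\varepsilon=\frac{\log(B+L)}{L}+\Big|\frac\lambda L-1\Big|+\eta^{1/8}.$$
*There are constants $c_0=c_0(\kappa)>0$ and $C=C(\kappa,M)$ such that, whenever $\varepsilon\le c_0$,*
$$\mathcal R(\hat\beta)\le\inf_{g\in\mathcal G_M}\mathcal R\{g(z)\}+C\varepsilon .$$

The constants do not depend on $p$, and one value of $\lambda$ serves all covariates. With $\lambda=L$ and $B=K^{o(1)}$, the remainder vanishes in the linear model even if the study sizes stay bounded. In a GLM it vanishes as soon as $n\to\infty$, however slowly.

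The proof rests on the next lemma. Up to a small residual, the score is dominated by the penalty in every direction. Moreover, equality nearly holds at a vector close to any given monotone rule.

**Lemma 4** *Assume the conditions of Theorem 3. Fix $j$ and omit it from the notation, so that $\xi,z\in\mathbb R^K$. Let $g:\mathbb R\to\Theta_j$ be nondecreasing, and put $M_g=1+K^{-1}\sum_kE\{g(z_k)-\beta_k\}^4$. There are random vectors $r\in\mathbb R^K$ and $v\in\Theta_j^K$ such that, with $C=C(\kappa)$,*

*(a) $\langle\xi-r,b\rangle\le\lambda P(b)$ for all $b\in\mathbb R^K$;*

*(b) $E\{\lambda P(v)-\langle\xi-r,v\rangle\}\le C\varepsilon KM_g$;*

*(c) $E\|r\|^2+E\|v-g(z)\|^2\le C\varepsilon^2KM_g$.*

We next compare fusion with random-effects analysis. Under a correlated design, a posterior mean need not be coefficient-wise. In the linear model, this is handled by sorting within strata.

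Put $W_{j,k}=(X_k,X_{k,-j}^\top Y_k)$, where $Y_k$ is the response vector and $X_{k,-j}$ omits column $j$. Take nested partitions of the range of $W_{j,k}$ that have at most $K^{1/4}$ cells and together generate its Borel sets. In each cell with $K'\ge\sqrt K$ studies, apply (2) to covariate $j$ alone, with losses $(b-z_{j,k})^2/(2\sigma_{j,k}^2)$ and $\lambda=\log K'$. In the other cells, keep $z_{j,k}$. We call this *stratified FLARCC*.

**Corollary 5** *(i) Under the conditions of Theorem 3, suppose the distinct values of each coefficient are at least $\Delta$ apart. Then $\mathcal R(\hat\beta)\le C(\Delta^{-2}+\varepsilon)$, for any numbers and sizes of clusters.*

*(ii) In the linear model with $X_k^\top X_k=\sigma^2I$, let the $\beta_{j,k}$ be independent with laws $G_j$ on a fixed interval $[-B,B]$. At $\lambda=L$, the average risk exceeds the Bayes risk by $O(\log\log K/\log K)$, uniformly in $p$ and the $G_j$.*

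*(iii) In the linear model with fixed $p$, let $(\beta_k,X_k)$ be i.i.d. from any fixed law under which (C1) holds. Then stratified FLARCC asymptotically attains the Bayes risk of an analyst who knows that law.*

In (i), the risk becomes negligible compared with separate estimation whenever $\varepsilon\to0$ and $\Delta\to\infty$. No relation between $\Delta$ and $\log K$ is needed. In (iii), the coefficients may depend on each other and on the design.

## 4. Tuning Parameter

This section uses the setting of Lemma 1, which describes one covariate in equally informative studies. Let $z_k=\beta_k+\mathcal N(0,1)$, where the $\beta_k$ are i.i.d. from a fixed law $G$ on $[-B,B]$. Let $f$ and $F$ be the density and distribution function of $z_k$. Tweedie's formula (Robbins, 1956) gives

$$m(x):=E(\beta\mid z=x)=x+f'(x)/f(x),\qquad m'(x)=\mathrm{Var}(\beta\mid z=x).$$

Write $R_G=E\{m(z)-\beta\}^2$ for the Bayes mean squared error.

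### 4.1 Interpretation of $\lambda$

For $\tau\ge0$, let $m_\tau(x)=(1-\tau)x+\tau m(x)$. Let $u_\tau$ be its $L^2(f)$ projection onto the nondecreasing functions.

**Theorem 6** *If $\lambda/L\to\tau\in[0,\infty)$, then $K^{-1}\sum_k\{\hat\beta_k-u_\tau(z_k)\}^2\to0$ in probability. For $\tau\le1$, $u_\tau=m_\tau$ and*
$$K^{-1}\|\hat\beta-\beta\|^2\to R_G+(1-\tau)^2(1-R_G)$$
*in probability. If $G$ is not a point mass, the limiting loss equals $R_G$ only for $\tau=1$.*

Thus the *fusogram* of Tang and Song moves each estimate along a straight line to its posterior mean, which it reaches at height $\log K$.

The data-dependent penalty is essential, by the Lipschitz obstruction studied by Celentano and Montanari (2022). Suppose $m'\ge1+c$ on an interval, with $c>0$, as happens for two clusters more than two standard errors apart. Redraw the coordinates of $z$ in that interval from their conditional law. This gives a copy $z'$ of $z$ with $\|z-z'\|^2$ of order $K$ and $\|m(z)-m(z')\|\ge(1+c)\|z-z'\|$. Least squares with a nonrandom convex penalty is 1-Lipschitz in $z$, so it cannot equal $m(z)+o_P(\sqrt K)$. For such $G$, FLARCC therefore has strictly smaller limiting risk than unweighted all-pairs fusion with any deterministic tuning.

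### 4.2 Number of Clusters

**Theorem 7** *Let $G$ have finite support with at least two points, and let $\lambda=L$. Then, in probability,*
$$\frac{\mathrm{df}(\hat\beta)}{\sqrt{\log K}}\longrightarrow\frac1{\sqrt\pi}\int_{-\infty}^{\infty}\sqrt{\mathrm{Var}(\beta\mid z=x)}\,dx.$$
*If $G$ has two support points, the limit is $\sqrt\pi$. Moreover, for large $K$ and constants $c,C>0$ depending on $G$,*
$$\frac c{\log K}\le K^{-1}E\|\hat\beta-\beta\|^2-R_G\le\frac{C\log\log K}{\log K}.$$

The fitted clusters are thus a discretization of the posterior mean, and their number does not estimate the number of subpopulations. The last display shows that, for fixed $B$, the remainder in Theorem 3 is sharp up to the factor $\log\log K$.

### 4.3 Model Selection

Let $N=\sum_kn_k$. With known error variance, the extended BIC (Chen and Chen, 2008) used for FLARCC is, up to a constant,

$$EBIC_\lambda=\|z-\hat\beta\|^2+\mathrm{df}(\hat\beta)\log N+2\gamma\log\binom K{\mathrm{df}(\hat\beta)}.$$

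**Proposition 8** *Fix $\gamma\ge0$ and suppose $\log N=O(L)$. If $\lambda$ minimizes $EBIC_\lambda$, then $K^{-1}\|\hat\beta-z\|^2\to0$ and $K^{-1}\|\hat\beta-\beta\|^2\to1$ in probability.*

The limit $1$ is the loss without pooling. The result holds even when all studies share one coefficient, in which case the loss at $\lambda=L$ tends to zero.

## 5. Concluding Remarks

Correct ranking is not needed for FLARCC to borrow strength. With many small studies, the extreme spacings of the initial estimates turn its penalty into a degrees-of-freedom correction. The matching tuning value is $\log K$, and the resulting clusters should be read as a summary of a shrinkage rule.

The results have limits. Convergence is logarithmic, and Theorem 7 shows that this is a property of the estimator. Likelihood-based empirical Bayes methods converge faster in the settings they cover. Without stratification, the benchmark in Theorem 3 is coefficient-wise and can be worse than the full Bayes rule. Section 4 is proved for one covariate. All conclusions concern large $K$, and we have not assessed them numerically at moderate $K$.

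## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 1:** Let $Z_i=\sum_{l\le i}z_{(l)}$, and let $\hat S$ be the minorant, with slopes $b_{(i)}$. Since $Z$ is convex and $Z\le S$, we have $Z\le\hat S\le S$. Hence $\sum_{l\le i}(b_{(l)}-z_{(l)})$ lies in $[0,\lambda/D_i]$ for $0<i<K$. It equals $\lambda/D_i$ wherever $b$ increases, and it vanishes at $i=K$. These relations give the subgradient conditions for (2). ∎

**Proof of Lemma 2:** (i) Let $H_k=X_k^\top X_k/\sigma^2$. Then $z_k-\beta_k=H_k^{-1}\xi_k$ is Gaussian and $\mathrm{Cov}(\xi_k,z_k)=I$. With $\sigma_{j,k}^2=(H_k^{-1})_{jj}$, we get $E(\xi_{j,k}\mid z_{j,k})=(z_{j,k}-\beta_{j,k})/\sigma_{j,k}^2$. Integrating over $z_{j,k}>x$ proves the claim.

(ii) Omit $k$. After rescaling, the Hessian bounds hold, and the third derivatives of $\mathrm{KL}$ are $O(n^{-1/2})$. The score $\xi$ is a normalized sum of independent vectors. It has bounded moments of all orders and covariance $H=\nabla^2\mathrm{KL}(\beta)$.

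Let $z^0$ be the constrained maximum likelihood estimate. Strong convexity gives $\|z^0-\beta\|\le C\|\xi\|$. Also
$$\|z^0-\beta-H^{-1}\xi\|\le C\|\xi\|^2/\sqrt n .$$
Indeed, if $\|\xi\|\le c\sqrt n$, then $z^0$ is interior and this follows from the score equation. Otherwise it follows from the preceding bound.

Put $\zeta=n^{-1/12}$. The two functions in (C2) are $E\varphi_\zeta(x-z_j^0)$ and $E[\xi_j\Phi\{(z_j^0-x)/\zeta\}]$. Replacing $z^0$ by $\beta+H^{-1}\xi$ changes them by $O(\zeta^{-2}n^{-1/2})$. The new integrands have third derivatives in $\xi$ bounded by $C\zeta^{-4}(1+\|\xi\|)$. Lindeberg's replacement of the summands of $\xi$ by Gaussian vectors therefore costs $O(\zeta^{-4}n^{-1/2})=O(n^{-1/6})$. For Gaussian $\xi$, the calculation in (i) shows that both functions equal $\varphi_{\sigma_j}(x-\beta_j)$, where $\sigma_j^2=(H^{-1})_{jj}+\zeta^2$.

By the moment bounds, all these functions are also at most $C\zeta^{-1}(1+|x-\beta_j|)^{-6}$ in absolute value. For $x<\beta_j$ this uses $E\xi_j=0$. The geometric mean of the two error bounds, with weights $2/3$ and $1/3$, gives $\eta=O(n^{-1/12})$. ∎

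**Proof of Lemma 4:** Constants depend only on $\kappa$, and $c_0$ is taken small, which forces $K$ to be large. Put $\bar B=B+L$ and $a=\varepsilon^4$. Then
$$\varepsilon\ge1/L,\qquad a\ge\bar B^{-4},\qquad\eta\le a^2,\qquad\bar B\le K^{\varepsilon}.$$
Define
$$\rho(x)=\sum_k\varphi_{\sigma_k}(x-\beta_k),\quad w(x)=\sum_k\frac1{1+(x-\beta_k)^2},\quad\bar f=\sum_kf_k,\quad T(x)=\sum_k\xi_k\mathbf 1\{z_k>x\}.$$
We have $\int w=\pi K$, $|w'|\le w\le K$ and $\rho+|\rho'|\le Cw$. Also $w\ge cK\bar B^{-2}$ on $[-3\bar B,3\bar B]$. By (C2),

$$|\rho(y)-\rho(x)|+|\bar f(y)-\rho(x)|+|ET(y)-\rho(x)|\le C_1a^2w(x)\quad\text{if }|y-x|\le3a^2.\tag{3}$$

Let $U=\{x:\rho(x)\ge aw(x)\}$. If $|x|\ge2\bar B$, then every $|x-\beta_k|\ge L$, so $\rho(x)/w(x)<L^{-4}\le a$. Thus $U\subset(-2\bar B,2\bar B)$.

A *gap* is a component of $\mathbb R\setminus\{z_1,\dots,z_K\}$. Let $D(x)\le\infty$ be the length of the gap containing $x$.

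*Step 1: three events.* First, symmetrization and Doob's inequality give $E\sup_x|T-ET|\le C\sqrt K$. Except with probability $CK^{-1/4}$, therefore,

$$|T-ET|\le K^{3/4}\le a^2w\quad\text{on }[-3\bar B,3\bar B].\tag{4}$$

Second, an interval of $\bar f$-mass $t$ is empty with probability at most $e^{-t}$. Apply this with $t=L+10\log\bar B$ to intervals starting on a grid of mesh $1/K$, and use $\bar f\le CK$. Except with probability $C\bar B^{-9}$, every empty subinterval of $[-3\bar B,3\bar B]$ has mass at most $(1+C\varepsilon)L$.

Within distance $a^2$ of a point $x\in U$, (3) gives $\bar f\ge(1-Ca)\rho(x)$. Moreover $a^2\rho(x)\ge cK\bar B^{-14}>4L$. Consequently,

$$\text{a gap whose closure contains }x\in U\text{ has length at most }(1+C\varepsilon)L/\rho(x)\le a^2.\tag{5}$$

In particular, $z_{(1)},z_{(K)}\notin U$.

Third, divide $[-2\bar B,2\bar B]$ into cells $I=[x_I,x_I+h]$ with $a^2/2\le h\le a^2$. Put
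$$\rho_I=\rho(x_I)+C_1a^2w(x_I),\qquad d_I=(L-40\log\bar B)/\rho_I .$$
Then $\rho_I\ge\sup_I\bar f$ and $\rho_I\ge cK\bar B^{-10}$. Each cell contains at least $cK\bar B^{-19}$ disjoint intervals of length $d_I$.

For one such interval, let $p_k\le Cd_I$ be the probability that it contains $z_k$. It is empty with probability
$$\prod_k(1-p_k)\ge\exp\Big(-\sum p_k-\sum p_k^2\Big)\ge e^{-1}\bar B^{40}/K.$$
Emptiness events for disjoint intervals are negatively correlated, since $1-p-p'\le(1-p)(1-p')$. By Chebyshev's inequality, a cell has no empty interval with probability at most $C\bar B^{-21}$. There are at most $C\bar B^9$ cells. Except with probability $C\bar B^{-12}$, each cell therefore has an interior point $y_I$ with

$$\lambda/D(y_I)\le\lambda/d_I\le(1+C\varepsilon)\rho_I.\tag{6}$$

Let $\Omega$ be the event that (4)–(6) hold, so that $\Pr(\Omega^c)\le CL^{-8}$. Let $\Pi$ be the projection onto $\Theta_j$. On $\Omega^c$, set $r=\xi$ and $v_k=\Pi(z_k)$. Then (a) holds and $P(v)\le K$. By Cauchy–Schwarz, the contributions of $\Omega^c$ to (b) and (c) are within the stated bounds. The remaining constructions are made on $\Omega$.

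*Step 2: the residual.* Define the cutoff $\chi=\min\{1,(\rho/(aw)-1)_+\}$. Write $\chi_i=\chi(z_{(i)})$ and $T_i=T(z_{(i)})$, and put
$$q_i=(1-C_2\varepsilon)\chi_iT_i,\qquad q_0=q_K=0.$$
If $\chi_i>0$, then $z_{(i)}\in U$, and $T_i=\{1+O(a)\}\rho(z_{(i)})$ by (3) and (4). For $C_2$ large, (5) gives
$$0\le q_i\le\lambda/(z_{(i+1)}-z_{(i)}).$$
Set $r_{(i)}=\xi_{(i)}-q_{i-1}+q_i$. Summation by parts gives

$$\langle\xi-r,b\rangle=\sum_{i<K}q_i(b_{(i+1)}-b_{(i)}),\tag{7}$$

which proves (a).

Since $T_{i-1}=T_i+\xi_{(i)}$ and $\chi_1=0$,
$$r_{(i)}=\{1-(1-C_2\varepsilon)\chi_i\}\xi_{(i)}+(1-C_2\varepsilon)(\chi_i-\chi_{i-1})T_{i-1},$$
where the last term is absent for $i=1$. The expected number of $k$ with $\chi(z_k)<1$ is $\int_{\rho<2aw}\bar f\le CaK$. By Cauchy–Schwarz, the first terms have expected sum of squares at most $CK(\varepsilon^2+\sqrt a)=2CK\varepsilon^2$.

Since $T$ is constant on gaps, the second terms have sum of squares at most $\int D\chi'^2T^2$. The integrand vanishes outside $U'=\{aw\le\rho\le2aw\}$. On $U'$ we have $|T|\le2\rho$, $|\chi'|\le2(1+|\rho'|/\rho)$, and
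$$E[D(x)\mathbf 1_\Omega]\le\int_0^{a^2}2e^{-\rho(x)t/4}dt\le8/\rho(x).$$
The expected sum is therefore at most $C\int_{U'}(\rho+\rho'^2/\rho)$. Now $\int_{U'}\rho\le CaK$, and Jensen's inequality gives
$$\int\rho'^4/\rho^3\le\sum_k\int\varphi_{\sigma_k}'^4/\varphi_{\sigma_k}^3\le CK.$$
Cauchy–Schwarz bounds the expected sum by $CK\sqrt a$. Hence $E\|r\|^2\le C\varepsilon^2K$.

*Step 3: the comparison vector.* Let $\tilde g(x)$ be $g(x)$ clipped to $[\Pi(x)-1/\varepsilon,\Pi(x)+1/\varepsilon]$. This function is nondecreasing and takes values in $\Theta_j$. Since $|\tilde g-g|\le\varepsilon|g-\Pi|^2$,
$$E\|\tilde g(z)-g(z)\|^2\le C\varepsilon^2KM_g.$$
Let $J_I=\tilde g(x_I+h)-\tilde g(x_I)$. The function $\tilde g$ increases by at most $C/\varepsilon$ on any interval of length two. Together with $|w'|\le w$, this gives

$$0\le J_I\le C/\varepsilon,\qquad\sum_IJ_Iw(x_I)\le CK/\varepsilon.\tag{8}$$

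We move each increment to the wide gap of its cell:
$$v_k=\tilde g(-2\bar B)+\sum_IJ_I\mathbf 1\{z_k>y_I\}.$$
Each $v_k$ is a value of $\tilde g$, so it lies in $\Theta_j$. If $z_k\in I$, then $|v_k-\tilde g(z_k)|\le J_I$. If $|z_k|>2\bar B$, then $|z_k-\beta_k|\ge L\ge1/\varepsilon$, and $|v_k-\tilde g(z_k)|\le3|z_k-\beta_k|$. Thus
$$E[\|v-\tilde g(z)\|^2\mathbf 1_\Omega]\le Ch\sum_IJ_I^2w(x_I)+CK/L^2\le C\varepsilon^2K,$$
which completes (c). The same bound holds, without $\mathbf 1_\Omega$, for the vector $v^0$ defined with $x_I$ in place of $y_I$.

*Step 4: near equality.* Let $q(y)$ be the value of $q_i$ on the gap containing $y$, and zero on the unbounded gaps. By (7) and monotonicity,
$$\lambda P(v)-\langle\xi-r,v\rangle=\sum_IJ_I\{\lambda/D(y_I)-q(y_I)\}.$$
Suppose $\rho(x_I)\ge3aw(x_I)$. Then (3) and (5) show that $\chi=1$ on the closure of the gap containing $y_I$. Hence $q(y_I)\ge(1-C\varepsilon)\rho(x_I)$. If instead $\rho(x_I)<3aw(x_I)$, we use $q\ge0$. In both cases, (6) gives
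$$\lambda/D(y_I)-q(y_I)\le C\varepsilon\rho(x_I)+Caw(x_I).$$
By (8), the second term contributes at most $C\varepsilon^3K$. For the first term, (3), (8) and $E\xi=0$ give
$$\sum_IJ_I\rho(x_I)\le\sum_IJ_I\,ET(x_I)+CK=E\langle\xi,v^0-\beta\rangle+CK\le CKM_g.$$
This proves (b). ∎

**Proof of Theorem 3:** Fix $g\in\mathcal G_M$. Apply Lemma 4 to each covariate, and collect the vectors into arrays $r$ and $v$. Write $\mathrm{KL}=\sum_k\mathrm{KL}_k$ and $P=\sum_jP_j$. Comparing (2) at $\hat\beta$ and $v$, and using (1) and (a), gives
$$\mathrm{KL}(\hat\beta)\le\mathrm{KL}(v)+\{\lambda P(v)-\langle\xi-r,v\rangle\}+\langle r,\hat\beta-v\rangle.$$
By (C1),
$$\mathrm{KL}(v)\le\mathrm{KL}\{g(z)\}+\kappa\|g(z)-\beta\|\,\|v-g(z)\|+\tfrac\kappa2\|v-g(z)\|^2,$$
$$\langle r,\hat\beta-v\rangle\le\varepsilon^{-1}\|r\|^2+\kappa\varepsilon\,\mathrm{KL}(\hat\beta)+\tfrac\varepsilon2\|v-\beta\|^2 .$$
We have $\sum_jM_{g_j}\le p(1+M)$ and $E\|g(z)-\beta\|^2\le pK\sqrt M$. Rearranging and taking expectations, (b) and (c) give
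$$(1-\kappa\varepsilon)\mathcal R(\hat\beta)\le\mathcal R\{g(z)\}+C\varepsilon.$$
Since $\mathcal R\{g(z)\}\le\kappa\sqrt M/2$, the theorem follows. ∎

**Proof of Corollary 5:** (i) Let $g_j$ round to the nearest true value of coefficient $j$. Its error is at most $2|z_{j,k}-\beta_{j,k}|\mathbf 1\{|z_{j,k}-\beta_{j,k}|\ge\Delta/2\}$. Hence $g\in\mathcal G_{16\kappa}$, and its risk is at most $C/\Delta^2$.

(ii) The posterior mean is coefficient-wise, nondecreasing and bounded by $B$. Apply Theorem 3 conditionally on $\beta$, with $M=(2B)^4$.

(iii) Fix $j$ and omit it. Given the coefficient vector and design of study $k$, its estimate $z_k$ of this coefficient is independent of $X_{k,-j}^\top Y_k$, because the two are jointly Gaussian and uncorrelated. So, conditionally on all coefficients and all $W_k$, Theorem 3 applies within each cell.

The pair $(z_k,W_k)$ is sufficient. The posterior mean is therefore $m(z_k,W_k)$, where $m(x,W)$ is a normal-means posterior mean with prior the law of $\beta$ given $W$. It is nondecreasing in $x$ and bounded by $B$. Its average $m_K(x,W)$ over the cell of $W$ has the same two properties.

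For each $x$, martingale convergence gives $m_K(x,W)\to m(x,W)$ in $L^2$. The conditional density of $z$ given $W$ has a fixed integrable envelope, so $E\{m_K(z,W)-m(z,W)\}^2\to0$. The small cells contain at most $K^{3/4}$ studies in total. Using $m_K$ as the comparison rule in the other cells yields
$$E\sum_k(\hat\beta_k-\beta_k)^2/\sigma_k^2\le E\sum_k\{m(z_k,W_k)-\beta_k\}^2/\sigma_k^2+o(K).$$
The $\sigma_k$ are functions of the data. Orthogonality of conditional expectation now gives $E\sum_k\{\hat\beta_k-m(z_k,W_k)\}^2=o(K)$. Summing over $j$ and using (C1) proves the claim. ∎

## Appendix B. Proofs for Section 4

Constants here may depend on $G$, and "w.h.p." means with probability tending to one. Put $x_i=F^{-1}(i/K)$ and
$$\Psi_\tau(x)=\int_{-\infty}^xyf(y)\,dy+\tau f(x)=\int_{-\infty}^xm_\tau f .$$
We repeatedly use $|f'(x)/f(x)|\le B+|x|$.

Represent the uniform spacings as $F(z_{(i+1)})-F(z_{(i)})=E_i/\sum_{l=0}^KE_l$, with i.i.d. standard exponentials $E_i$. W.h.p., the denominator is $K\{1+O(K^{-0.45})\}$ and $\max_i|F(z_{(i)})-i/K|\le K^{-0.45}$. The $L^1$ distance between the empirical and true quantile functions is $O_P(K^{-1/2})$. Finally, $f\ge K^{-o(1)}$ on $|x|\le L^{1/4}+1$. By the mean value theorem, there is an event $\Omega$ with $\Pr(\Omega)\to1$ on which

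$$\frac{S_i}K=\Psi_0(x_i)+\frac{\lambda f(x_i)}{E_i}\{1+O(K^{-1/3})\}+O(K^{-1/3})\quad\text{if }|x_i|\le L^{1/4},\tag{9}$$

and $S_i/K\ge\Psi_0(x_i)-O(K^{-1/3})$ for all $i$. Since $\max_iE_i=L\{1+o_P(1)\}$ and $f$ vanishes at infinity, $\lambda/L\to\tau$ implies

$$S_i/K\ge\Psi_\tau(x_i)-o_P(1)\quad\text{uniformly in }0\le i\le K.\tag{10}$$

**Proof of Theorem 6:** Every fixed subinterval of $(0,1)$ contains some $i/K$ with $E_i=L\{1+o_P(1)\}$. By (9), asymptotic equality holds in (10) at this index.

It follows that the convex minorant of the points $(i/K,S_i/K)$ converges pointwise in probability to that of the continuous function $\Psi_\tau\circ F^{-1}$ on $[0,1]$. The lower bound is (10). For the upper bound, every value of the limiting minorant is attained on a chord, and the indices just found approximate the chord's endpoints.

The slopes therefore converge at every continuity point of the limiting slope. By the usual characterization of isotonic projection, that slope is $u_\tau\circ F^{-1}$. The proof of Lemma 1 shows that $z$ majorizes $\hat\beta$, so $\sum\hat\beta_k^4\le\sum z_k^4$. Fatou's lemma gives $Eu_\tau(z)^4<\infty$. These moment bounds upgrade the convergence to mean square.

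For $\tau\le1$, $m_\tau$ is nondecreasing. The loss formula follows from orthogonality and $E\{z-m(z)\}^2=1-R_G$. Finally, limiting loss $R_G$ means $u_\tau=m$. If $G$ is not a point mass, $m$ is strictly increasing. The minorant is then strictly convex and must coincide with $\Psi_\tau\circ F^{-1}$. Hence $m_\tau=m$, and $\tau=1$. ∎

**Proof of Theorem 7:** Let $V(I)$ be the number of vertices $i$ with $x_i\in I$.

*Step 1: a local moment bound.* Let $I$ have length $h\in[1/L,1]$, and let $I_-,I_+$ be the adjacent intervals of the same length. Suppose all three lie in $[-L^{1/4},L^{1/4}]$, and that $h(1+|x|)\le A$ and $Lh^2m'(x)\le A$ on their union. We claim that

$$E[V(I)^2\mathbf 1_\Omega]\le C(A).\tag{11}$$

On the union, $f$ is within a constant factor of its value $f_0$ at the center. Put $\Lambda=\log(Kf_0h)$ and $\tau=L/\Lambda\in[1,2]$. Each interval contains $\asymp e^\Lambda$ of the $x_i$.

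Let $i_\pm$ maximize $E_i$ over $I_\pm$, and put $\zeta=\max(0,\Lambda-E_{i_-},\Lambda-E_{i_+})$. Then $\Pr(\zeta>t)\le2\exp(-ce^t)$. In particular, the event $\zeta>\Lambda/2$ contributes $o(1)$ to (11). On its complement, (9) gives
$$S_{i_\pm}/K\le\Psi_\tau(x_{i_\pm})+Cf_0(1+\zeta)/L .$$
The second derivative of $\Psi_\tau\circ F^{-1}$ is $m_\tau'/f\le2m'/f$. Its chords over the union thus exceed it by at most $Cf_0/L$.

A vertex $i$ in $I$ lies below the chord joining $i_-$ and $i_+$. By (9), this forces $\Lambda/E_i\le1+C(1+\zeta)/L$, and so $E_i\ge\Lambda-C(1+\zeta)$. Given $\zeta$, the number of such indices in $I$ is binomial with mean at most $Ce^{C\zeta}$. The tail bound on $\zeta$ proves (11).

*Step 2: the limiting hull.* Take a Poisson process of points $(s,t)\in\mathbb R^2$ with intensity $e^{-t}\,ds\,dt$, and form the lower convex hull of the points $(s,s^2/2-t)$. This hull also governs Gaussian polygons (Rényi and Sulanke, 1963; Calka and Yukich, 2015). Its vertex abscissae form a stationary ergodic process, because they are a translation-equivariant function of the Poisson process.

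We compute its intensity. The line through two points with $s_1<s_2$ corresponds to a parabola $t=d+(s-y)^2/2$. The two points form an edge if and only if the region above this parabola is empty. That region has mass $\sqrt{2\pi}e^{-d}$. The change of variables from $(t_1,t_2)$ to $(y,d)$ has Jacobian $s_2-s_1$. By Mecke's formula, the mean number of edges with $s_1\in[0,1]$ is

$$\int e^{-2d}\exp(-\sqrt{2\pi}e^{-d})\,dd\ \iint_{u_1<u_2}(u_2-u_1)e^{-(u_1^2+u_2^2)/2}\,du_1du_2=\frac1{\sqrt\pi}.$$

Let $V_\infty(A)$ be the number of vertices over $[0,A]$. The ergodic theorem gives $V_\infty(A)/A\to\pi^{-1/2}$ in $L^1$.

*Step 3: local convergence.* Fix $x$, and put
$$\Lambda=\log(K/\sqrt L),\qquad\tau=L/\Lambda,\qquad t_i=E_i-\Lambda,\qquad s_i=\frac{\sqrt L\{i/K-F(x)\}}{f(x)},$$
$$y_i=\frac L{f(x)}\Big[\frac{S_i}K-\Psi_\tau(x)-m(x)\{i/K-F(x)\}\Big].$$
The points $(s_i,y_i)$ are an affine image of the $(i,S_i)$ and have the same vertices. The points $(s_i,t_i)$ converge to a Poisson process with intensity $f(x)e^{-t}\,ds\,dt$. Since $\tau-1=O(\log L/L)$, (9) and Taylor's formula give, uniformly for bounded $(s_i,t_i)$,

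$$y_i=m'(x)s_i^2/2-t_i+o(1).\tag{12}$$

We must exclude the influence of distant points. If $|x_i-x|\le1$, then positivity of $m'$ and the bound $\Lambda/E_i\ge1-(t_i)_+/\Lambda$ give $y_i\ge2cs_i^2-C-C(t_i)_+$. A union bound shows that $\max_i\{C(t_i)_+-cs_i^2\}$ is bounded above in probability. If $|x_i-x|>1$, then (10) and strict monotonicity of $m$ give $y_i\ge c'L$ w.h.p., while $s_i^2\le CL$. Hence, for a possibly smaller $c$,

$$y_i\ge cs_i^2-O_P(1)\quad\text{uniformly in }i.\tag{13}$$

Fix $A$. There are points with $y_i=O_P(1)$ over both $[-2,-1]$ and $[A+1,A+2]$. By (13), the supporting slopes at vertices over $[0,A]$ are therefore $O_P(1)$. Again by (13), all points touched by supporting lines with such slopes have $s_i$ and $y_i$ of order $O_P(1)$. They also have $t_i=O_P(1)$, by (12) and the monotonicity in $E_i$ of the main term of (9).

So, with probability arbitrarily close to one, the vertices over $[0,A]$ are determined by the $(s_i,t_i)$ in a fixed compact set. The same holds for the limiting process, whose points are almost surely in general position. The continuous mapping theorem, followed by rescaling $s$ and shifting $t$, gives
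$$V([x,x+A/\sqrt L])\ \xrightarrow{d}\ V_\infty\big(A\sqrt{m'(x)}\big).$$

For fixed $R$, (11) applied at the two endpoints gives
$$L^{-1/2}V([-R,R])=A^{-1}\int_{-R}^RV([x,x+A/\sqrt L])\,dx+o_P(1).$$
On $\Omega$, (11) also makes the integrands uniformly integrable, with means bounded uniformly in $|x|\le R$. Letting $K\to\infty$ and then $A\to\infty$, Step 2 and dominated convergence yield

$$L^{-1/2}V([-R,R])\to\pi^{-1/2}\int_{-R}^R\sqrt{m'}\quad\text{in probability}.\tag{14}$$

*Step 4: intermediate tails.* Finite support gives $m'(x)\le Ce^{-2c|x|}$. Split each of $[l,l+1]$ and $[-l-1,-l]$ into $\lceil l+1+\sqrt Le^{-cl}\rceil$ equal parts, and apply (11) to each part. For integer $R$, this gives

$$E[V(\{R\le|x|\le2L^{1/5}\})\mathbf 1_\Omega]\le C\sqrt Le^{-cR}+CL^{2/5}.\tag{15}$$

*Step 5: far tails.* Translate so that the largest support point of $G$ is $0$. We show that w.h.p. no vertex has $x_i>L^{1/5}$. The left tail is symmetric.

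W.h.p. there is an index $i'$ with $x:=x_{i'}\in[L^{1/10},L^{1/10}+1]$ and $E_{i'}\ge L-CL^{1/5}$. We have
$$f(x)=\int_x^\infty\{y-m(y)\}f(y)\,dy,\qquad f(x)\le Cx\{1-F(x)\},$$
and $-Ce^{-cy}\le m(y)\le0$ for $y\ge0$. Thus (9) gives $S_{i'}-S_K\le\delta(K-i')$, where $\delta=CL^{-7/10}$.

A vertex $i>i'$ lies below the chord from $i'$ to $K$. Hence $L/D_i\le(K-i)(\bar z_i+\delta)$, where $\bar z_i$ is the average of $z_{(i+1)},\dots,z_{(K)}$.

Let $\mu(y)=E(z\mid z>y)$, which is increasing and at least $y$. The identity above and $m\le0$ show that the hazard $f/(1-F)$ is at least $\mu$. By Rényi's representation of exponential order statistics, the variables
$$E_i'=(K-i)\int_{z_{(i)}}^{z_{(i+1)}}\frac f{1-F}$$
are standard exponentials. On $\Omega$, a vertex with $x_i>L^{1/5}$ has $z_{(i)}\ge L^{1/5}-1$, and so it must satisfy

$$E_i'\ge L\mu(z_{(i)})/(\bar z_i+\delta).\tag{16}$$

Suppose first that $K-i\ge\sqrt K$. Given $z_{(i)}$, the larger observations are i.i.d., and their excesses are stochastically smaller than a standard exponential. Bernstein's inequality gives $\bar z_i\le\mu(z_{(i)})+1/L$ for all these $i$, w.h.p. Then (16) requires $E'_i\ge L-CL^{1/10}$. There are at most $K\exp(-L^{2/5}/2)$ candidate indices, so a union bound excludes this.

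Suppose next that $K-i<\sqrt K$. W.h.p., all these indices have $\mu(z_{(i)})\ge\{1-o(1)\}\sqrt L$ and $\bar z_i\le\sqrt{2L}$. Then (16) requires $E_i'\ge0.7L$. This occurs for one of them with probability at most $K^{-0.2}$.

Together with (14) and (15), this proves the limit of $\mathrm{df}(\hat\beta)/\sqrt L$.

*Step 6: remaining assertions.* Suppose $G$ has two support points at distance $\Delta$, and let $q(x)$ be the posterior probability of the larger one. Then $q'=\Delta q(1-q)$ and $m'=\Delta^2q(1-q)$. Therefore
$$\int\sqrt{m'}=\int_0^1\{q(1-q)\}^{-1/2}dq=\pi.$$

The upper risk bound is Corollary 5(ii). For the lower bound, the excess risk equals $K^{-1}E\|\hat\beta-m(z)\|^2$, and $\mathrm{df}(\hat\beta)\le C\sqrt L$ w.h.p. Divide $m([-1,1])$ into $\lceil2C\sqrt L\rceil$ equal intervals. At least half contain no fitted value. W.h.p., the middle third of every interval contains at least $cK/\sqrt L$ of the $m(z_k)$. In an interval without a fitted value, each of these contributes squared error at least $c/L$. The total is at least $c'K/L$. ∎

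**Proof of Proposition 8:** Fix $\tau\in(0,1)$, and consider the fit at $\lambda=\tau L$. Comparison with the constant fit gives $\|\hat\beta-z\|\le C\sqrt K$ w.h.p. At a vertex,
$$\lambda/D_i=\sum_{l\le i}(\hat\beta_{(l)}-z_{(l)})\le CK,$$
so $D_i\ge cL/K$ with $c=c(\tau)>0$. The expected number of observations followed by such a gap is at most $K\int fe^{-c'Lf}+o(1)$.

On $|x|\le R$, the integral of $Lfe^{-c'Lf}$ tends to zero. On $|x|>R>B$, we have $|f'|\ge(R-B)f$, so that integral is at most $2/\{c'(R-B)\}$. Since $R$ is arbitrary, $\mathrm{df}=o_P(K/L)$.

Both penalty terms of $EBIC_{\tau L}$ are therefore $o_P(K)$. By Theorem 6, $EBIC_{\tau L}/K\to\tau^2(1-R_G)$. The penalty terms are nonnegative, so the selected fit satisfies $K^{-1}\|\hat\beta-z\|^2\le\tau^2+o_P(1)$. Let $\tau\downarrow0$, and use $K^{-1}\|z-\beta\|^2\to1$. ∎
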